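# Spurious Attractors of the Hebbian/Anti-Hebbian Network: A Transfer Function Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hebbian/anti-Hebbian network learns a principal subspace using only local updates. Pehlevan, Sengupta and Chklovskii found the exact range of learning rates for which the correct solution is linearly stable. Whether the network converges from almost every initialization throughout this range has remained open. We show that it does not, for any number $k\ge2$ of neurons and any input covariance with distinct positive eigenvalues $\lambda_1>\dots>\lambda_n$.

Let $\theta$ be the ratio of the feedforward and lateral learning rates. Linear stability lasts until $\theta=(\lambda_1^2+\lambda_k^2)/(\lambda_1-\lambda_k)^2$, but an attractor that discards the $k$-th principal component appears as soon as $\theta>(\lambda_1+\lambda_k)/(\lambda_1-\lambda_k)$. This onset is exact among all steady states when $k=2$, and among steady states aligned with the principal axes for every $k$. For large $\theta$ there is an attractor that keeps only one component.

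We obtain these results by representing the weights as a transfer function. The spurious attractors then appear as extra pole-zero pairs, and their spectra are the zeros of explicit polynomials.

## 1 Introduction

We study the problem of learning the top $k$ principal components of a stream of inputs $x_t\in\mathbb R^n$ with second moment matrix $A$. The network of [1, 2] has feedforward weights $W\in\mathbb R^{k\times n}$ and symmetric positive definite lateral weights $M\in\mathbb R^{k\times k}$. Its output is $y_t=M_t^{-1}W_tx_t$, and its weights follow the local rules

$$W_{t+1}=W_t+\theta\eta_t\,(y_tx_t^T-W_t),\qquad M_{t+1}=M_t+\eta_t\,(y_ty_t^T-M_t).\tag{1}$$

Thus $M$ is a running estimate of the second moment of the output. The parameter $\theta>0$ equals $2\tau$ in the notation of [2, 3]. In continuous time, with $F=M^{-1}W$, the network is modeled by the ordinary differential equations (ODEs)

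$$\dot W=\theta\,(FA-W),\qquad \dot M=FAF^T-M.\tag{2}$$

These ODEs perform gradient descent in $W$ and ascent in $M$ on $\operatorname{tr}(WW^T-M^{-1}WAW^T-\tfrac12M^2)$. The two gradient steps have equal size when $\theta=2$.

Two outputs have inner product $y^Ty'=x^TKx'$, where $K=F^TF$. We call $K$ the *kernel* of the network. Learning succeeds when $K$ tends to the orthogonal projector onto the principal subspace. Let $\mathcal E$ be the set of equilibria of (2) with this kernel. We say that (2) *converges almost globally* if its solution approaches $\mathcal E$ from Lebesgue-almost every initial state.

The set $\mathcal E$ is linearly stable exactly when $\theta$ is below an explicit threshold $\theta_{\rm loc}>1$, and [2] offers this result as a guide for choosing learning rates. We ask whether $\theta<\theta_{\rm loc}$ also guarantees almost global convergence and, if it does not, what the network learns instead.

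### 1.1 Related work

Networks of this type go back to Földiák [5], and Leen [6] analyzed bifurcations of the early models. The rules (1) were derived from a similarity matching objective in [1, 2]. The analysis in [2] shows that every stable equilibrium lies in $\mathcal E$. It does not cover solutions whose kernel is constant while the weights keep moving. Our attractors are of this kind.

Centorrino, Bullo and Russo [4] study the global dynamics in the limit $\theta\to0$, subject to two technical conjectures. Lipshutz and Lipshutz [3] identify the global dynamics as an open problem, establish almost global convergence for $\theta=1$, and conjecture it for $\theta\le1$. We work in the complementary regime $\theta>1$, where we know of no earlier result beyond the linearization in [2].

For general min-max problems, the local effect of a finite ratio of learning rates is characterized in [7]. Spurious attracting cycles are exhibited on specially chosen objectives in [8]. Here the learning rule is given, and the attractors exist for every generic input covariance.

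Several of our tools are classical: reduction by a symmetry group [9], uniqueness of minimal realizations [10], and Stieltjes' link between equilibria and zeros of orthogonal polynomials [11]. Moments of squared Laguerre polynomials are known to be polynomials of Hahn type [12, 13]. We include a direct proof of the version we need. The passage from (2) to (1) is a standard stochastic approximation argument [14].

### 1.2 Our contributions

We describe the state of the network by a rational transfer function, which removes the rotational symmetry of (2) and obeys a closed equation. Define

$$\theta_{\rm c}=\frac{\lambda_1+\lambda_k}{\lambda_1-\lambda_k},\qquad \theta_{\rm loc}=\frac{\lambda_1^2+\lambda_k^2}{(\lambda_1-\lambda_k)^2}.\tag{3}$$

We always have $1<\theta_{\rm c}<\theta_{\rm loc}$, and $\theta_{\rm loc}/\theta_{\rm c}\to\infty$ as $\lambda_k/\lambda_1\to1$. Our results are as follows.

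- For every $\theta>1$ we find all steady states whose kernel commutes with $A$, together with their spectra. There is one for each way of allocating the $k$ neurons to the $n$ principal directions (Section 3).
- Almost global convergence fails for every $\theta>\theta_{\rm c}$. On the whole interval $(\theta_{\rm c},\theta_{\rm loc})$, the stable correct solution coexists with an attractor that omits the $k$-th component. For large $\theta$ there is an attractor of rank one. These attractors also trap the online algorithm (Section 4).
- For $1<\theta<\theta_{\rm c}$, all the spurious states in this family are unstable. When $k=2$, so is every other spurious steady state (Section 4).

## 2 Equilibria and steady states

We begin with the local theory of [2] and then enlarge the class of states it considers. Proofs of the new results are in the supplemental material.

**Assumption 1.** We have $2\le k\le n$, and the eigenvalues of $A$ satisfy $\lambda_1>\dots>\lambda_n>0$.

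After rotating the inputs, $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. We write $d_{ij}=(\lambda_i-\lambda_j)^2/(\lambda_i\lambda_j)$, so that $\theta_{\rm loc}=1+2/d_{1k}$.

**Proposition 1 ([2, Theorem 1]).** *Under Assumption 1, the kernel at any equilibrium of (2) is the projector onto the span of $k$ eigenvectors of $A$. Equilibria outside $\mathcal E$ are unstable. Those in $\mathcal E$ are linearly stable, up to rotations of the neurons, if and only if $\theta<\theta_{\rm loc}$.*

The ODEs (2) and the kernel are invariant under the action $(W,M)\mapsto(QW,QMQ^T)$ of the orthogonal group $O(k)$. We call $(W,M)$ a *steady state* if, for some antisymmetric $\Omega$,

$$\theta(FA-W)=\Omega W,\qquad FAF^T-M=\Omega M-M\Omega .\tag{4}$$

The solution through a steady state is $(e^{t\Omega}W,\,e^{t\Omega}Me^{-t\Omega})$, and its kernel is constant. A steady state is *aligned* if $K$ commutes with $A$, that is, if $K$ is diagonal. It is *spurious* if it does not lie in $\mathcal E$.

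**Remark 1.** The similarity matching loss $\mathbb E(x^Tx'-y^Ty')^2$ depends on the weights only through $K$. It is therefore constant along every steady state, whereas Proposition 1 concerns only the case $\Omega=0$.

## 3 A transfer function model

From now on $\theta>1$, and we set $a=2(\theta-1)>0$. In the variable $V=FA^{1/2}$, the ODEs (2) become

$$\dot V=M^{-1}VC-\tfrac a2V,\qquad \dot M=VV^T-M,\qquad C=\theta A-V^TV.\tag{5}$$

We regard $(V,M)$ as a state-space realization of the $n\times n$ transfer function

$$G(z)=V^T(I-zM)^{-1}V.$$

The kernel is recovered from $G(0)=A^{1/2}KA^{1/2}$. A state is *controllable* if the columns of $V,MV,\dots,M^{k-1}V$ span $\mathbb R^k$.

**Lemma 1.**

1. *Every steady state is controllable.*
2. *The group $O(k)$ acts freely on the open set of controllable states. Two such states have the same $G$ if and only if they lie on the same orbit. A tangent vector leaves $G$ unchanged to first order if and only if it is tangent to the orbit.*
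3. *Along (5), with $N=V^TM^{-1}V=-\lim_{z\to\infty}zG(z)$,*

$$\partial_tG=zG^2-z\,\partial_zG-aG+C(N+zG)+(N+zG)C.\tag{6}$$

The orbits of controllable states thus form a smooth manifold of dimension $k(n+1)$. The ODEs (2) induce a vector field on this manifold, whose equilibria are the orbits of steady states. We call its Jacobian the *reduced Jacobian*.

A steady state is *stable* if all eigenvalues of the reduced Jacobian have negative real part. Its orbit then attracts an open neighborhood at an exponential rate. It is *unstable* if some eigenvalue has positive real part.

We next construct the aligned steady states. Let $(b)_l=b(b+1)\cdots(b+l-1)$, and define

$$\phi_r(\zeta)=\sum_{l=0}^r\binom rl\frac{(-\zeta)^l}{(a)_l}.$$

This is the Laguerre polynomial $L_r^{(a-1)}$, normalized by $\phi_r(0)=1$. It has $r$ simple positive zeros [11].

An *allocation* is a vector $\mathbf r=(r_1,\dots,r_n)$ of nonnegative integers with sum $k$. Given an allocation, set

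$$c_j=\frac{\theta(\theta-1)\lambda_j}{\theta-1+r_j},\qquad p_j(z)=\phi_{r_j}(2c_jz)=\prod_{l=1}^{r_j}(1-m_{jl}z).\tag{7}$$

Index the neurons by the pairs $(j,l)$. Let $M_{\mathbf r}$ be diagonal with entries $m_{jl}>0$, and let row $(j,l)$ of $V_{\mathbf r}$ be $\sqrt{m_{jl}}\,e_j^T$. Denote the orbit of this state by $\mathcal O_{\mathbf r}$.

**Theorem 1.** *Let Assumption 1 hold and let $\theta>1$.*

1. *The aligned steady states are exactly the points of the orbits $\mathcal O_{\mathbf r}$. The kernel on $\mathcal O_{\mathbf r}$ is*
$$K_{\mathbf r}=\operatorname{diag}\Big(\frac{\theta r_j}{\theta-1+r_j}\Big)_{j=1}^n.$$
2. *The eigenvalues of the reduced Jacobian at $\mathcal O_{\mathbf r}$ are the zeros of the polynomials*
$$\chi_{ij}(s)=\sum_{l=0}^{r_i+r_j}\frac{P_{ij,l}}{(c_i+c_j)^l}\,(s+a+1)_l,\qquad 1\le i\le j\le n,\tag{8}$$
*where $P_{ij,l}$ is the coefficient of $z^l$ in $p_ip_j$.*

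The allocation $(1,\dots,1,0,\dots,0)$ gives $\mathcal E$. There, each retained direction has the first-order transfer function $\lambda_j/(1-\lambda_jz)$. Moving a neuron from direction $k$ to direction $1$ deletes $G_{kk}$ and adds a pole-zero pair to $G_{11}$.

Whenever some $r_j\ge2$, the matrix $VV^T$ is singular while $M$ is not, so (4) forces $\Omega\ne0$. The representation then has rank below $k$, but it rotates, which keeps the estimate $M$ positive definite.

The next result locates the zeros of (8) in the cases we need. We set $\chi_{ji}=\chi_{ij}$, and call a polynomial *Hurwitz* if all its zeros have negative real part.

**Proposition 2.** *In the setting of Theorem 1, the following hold.*

**(a)** *Every zero of $\chi_{jj}$ has real part less than $-1$.*

**(b)** *Let $r_i=r\ge1$ and $r_j=0$. Then $\chi_{ij}$ is Hurwitz if*
$$\frac{\lambda_j}{\lambda_i}<\frac{\theta(\theta-1)}{(\theta+r-1)(\theta+r-2)}.$$
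*It has a positive zero if $r=1$ and $\lambda_j>\lambda_i$, or if $r\ge2$ and $\lambda_j/\lambda_i>(\theta-1)/(\theta+r-1)$.*

**(c)** *Let $r_i=r_j=1$. Then $\chi_{ij}$ is Hurwitz if $(\theta-1)d_{ij}<2$, and has a positive zero if $(\theta-1)d_{ij}>2$.*

**(d)** *Let $r_i=2$, $r_j=1$ and $\lambda_i>\lambda_j$. Then $\chi_{ij}$ is Hurwitz if $(\theta-1)d_{ij}\le2$.*

## 4 Spurious attractors

We can now answer the question of Section 1.

**Theorem 2.** *Let Assumption 1 hold and let $\theta>\theta_{\rm c}$.*

1. *Suppose that $(\theta-1)d_{1,k-1}<2$. This holds whenever $\theta\le\theta_{\rm loc}$, and for all $\theta$ when $k=2$. Then the orbit with $r_1=2$, $r_2=\dots=r_{k-1}=1$ and $r_j=0$ for $j\ge k$ is stable. In particular, from a nonempty open set of initial states,*
$$K(t)\longrightarrow\frac{2\theta}{\theta+1}\,e_1e_1^T+\sum_{j=2}^{k-1}e_je_j^T\quad\text{and}\quad W(t)e_k\longrightarrow0$$
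*at an exponential rate.*
2. *For every $\theta>\theta_{\rm c}$, the ODEs (2) do not converge almost globally.*

Slower lateral learning can remove all components but one.

**Corollary 1 (Collapse to rank one).** *Let Assumption 1 hold and let $\theta>1$. The orbit with $\mathbf r=(k,0,\dots,0)$ is stable if*
$$\frac{\lambda_2}{\lambda_1}<\frac{\theta(\theta-1)}{(\theta+k-1)(\theta+k-2)},$$
*and hence if $\theta\ge2(k-1)\lambda_1/(\lambda_1-\lambda_2)$. It is unstable if $\theta<1+k\lambda_2/(\lambda_1-\lambda_2)$.*

The next theorem states the sense in which $\theta_{\rm c}$ is exact.

**Theorem 3.** *Let Assumption 1 hold and let $1<\theta<\theta_{\rm c}$. Then every aligned spurious steady state is unstable. If $k=2$, every spurious steady state is unstable.*

Finally, sampling noise need not free the network from these attractors.

**Corollary 2 (Online algorithm).** *Let the inputs be independent and identically distributed with $\mathbb E\|x_t\|^4<\infty$. Let $\mathcal O_{\mathbf r}$ be stable, and fix an initial state in its basin of attraction under (2). There is a constant $L$ such that, for all deterministic step sizes $\eta_t\in(0,1)$ with $\sum_t\eta_t=\infty$, the iterates (1) satisfy*
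$$\Pr\big(K_t\to K_{\mathbf r}\big)\ge1-L\sum_t\eta_t^2 .$$

## 5 A worked example

Take $k=n=2$, $A=\operatorname{diag}(3,\,0.9)$ and $\theta=2$, which is gradient descent-ascent with equal steps. Here $\theta_{\rm c}=13/7$ and $\theta_{\rm loc}=109/49$.

The correct solution has $K=I$. Its eigenvalues are the zeros of $s^2+3s+4$ and $s^2+\frac{41}{30}s+\frac{11}{15}$, so it is stable.

Substitution into (5) shows that

$$V=\begin{pmatrix}2&0\\0&0\end{pmatrix},\qquad M=\frac23\begin{pmatrix}4&\sqrt2\\ \sqrt2&2\end{pmatrix},\qquad \Omega=\frac1{\sqrt2}\begin{pmatrix}0&1\\-1&0\end{pmatrix}$$

is also a steady state, with $K=\operatorname{diag}(4/3,\,0)$. Its eigenvalues are the zeros of $s^2+1.3s+0.315$ and the solutions of $(s+1)(s+2)=-5\pm\sqrt{13}$. All six have negative real part. The network therefore has an attracting cycle on which it ignores the second input.

The two thresholds are further apart when the leading eigenvalues are close. If $\lambda_k/\lambda_1=0.9$, then $\theta_{\rm loc}=181$ while $\theta_{\rm c}=19$.

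## 6 Discussion and conclusions

Linear stability of the principal subspace does not guarantee that the Hebbian/anti-Hebbian network learns it. When the lateral weights adapt slowly, a strong component can occupy several neurons by rotating among them and can shut out a weaker component. The loss converges and $M$ stays positive definite, although the representation has lost rank. The transfer function model gives these states and their spectra exactly, and it shows that $\theta\le\theta_{\rm c}$ is necessary for almost global convergence.

We have not proved that $1<\theta<\theta_{\rm c}$ is sufficient. That would require excluding stable unaligned steady states when $k\ge3$, as well as attractors on which the kernel keeps changing. We have also not estimated the size of the spurious basins under particular initialization schemes.

## A Supplemental material

### A.1 Proof of Lemma 1

*Part 1.* Let $E_m$ be the spectral projector of $M$ for an eigenvalue $m$. The second equation of (4) reads $VV^T-M=\Omega M-M\Omega$. Multiplying by $E_m$ on both sides gives

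$$E_mVV^TE_m=mE_m.\tag{9}$$

Hence the columns of $E_mV$ span the whole eigenspace. Each $E_m$ is a polynomial in $M$ of degree less than $k$, so the state is controllable.

*Part 2.* At a controllable state, $\Gamma=[V,MV,\dots,M^kV]$ has full row rank. The group acts by $\Gamma\mapsto Q\Gamma$, so the action is free, and it clearly preserves $G$.

The blocks $V^TM^lV$ of $\Gamma^T\Gamma$ are Taylor coefficients of $G$. If two controllable states have the same $G$, their Gram matrices agree, so $\Gamma'=Q\Gamma$ with $Q$ orthogonal. Thus $V'=QV$ and $M'QM^lV=QM^{l+1}V$ for $l<k$. Controllability gives $M'=QMQ^T$.

Now suppose that a perturbation $(\delta V,\delta M)$ has $\delta G=0$. Then $\delta\Gamma^T\Gamma+\Gamma^T\delta\Gamma=0$. If $\Gamma v=0$, this gives $\Gamma^T\delta\Gamma\,v=0$, and so $\delta\Gamma\,v=0$. Therefore $\delta\Gamma=\Omega\Gamma$ for some matrix $\Omega$. It is antisymmetric because $\Gamma^T(\Omega+\Omega^T)\Gamma=0$. Comparing blocks gives $\delta V=\Omega V$ and $(\delta M+M\Omega-\Omega M)M^lV=0$ for $l<k$. Hence $\delta M=\Omega M-M\Omega$, and the perturbation is tangent to the orbit.

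*Part 3.* Let $R=(I-zM)^{-1}$. We have $RM^{-1}=M^{-1}+zR$, $\partial_zR=RMR$ and $\dot R=zR\dot MR$. By (5),

$$V^TR\dot V=(N+zG)C-\tfrac a2G,\qquad V^T\dot RV=zG^2-z\,\partial_zG.$$

Adding the first expression, its transpose, and the second expression gives (6). ∎

### A.2 Proof of Theorem 1

We use the standard Laguerre identities [11, Section 5.1], which in our normalization read

$$\zeta\phi_r''+(a-\zeta)\phi_r'+r\phi_r=0,\tag{10}$$

$$r\phi_{r-1}=r\phi_r-\zeta\phi_r',\qquad (r+a)\phi_{r+1}=(r+a-\zeta)\phi_r+\zeta\phi_r'.\tag{11}$$

*Part 1.* Suppose that $G$ is diagonal with $G_{jj}=-p_j'/p_j$, where $p_j$ is a polynomial of degree $r_j$ and $p_j(0)=1$. Then $N=\operatorname{diag}(r_j)$ and $G_{jj}^2-G_{jj}'=p_j''/p_j$. So the right side of (6) vanishes if and only if, for every $j$,

$$zp_j''+(a-2C_{jj}z)p_j'+2C_{jj}r_jp_j=0,\qquad C_{jj}=\theta\lambda_j+p_j'(0).\tag{12}$$

At $z=0$ the first equation gives $p_j'(0)=-2C_{jj}r_j/a$, and the second then forces $C_{jj}=c_j$. Since $a>0$, the first equation determines all coefficients of $p_j$ recursively. By (10), the polynomial in (7) is therefore the unique solution of (12).

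The state $(V_{\mathbf r},M_{\mathbf r})$ is controllable, because the $m_{jl}$ are distinct for each fixed $j$. Its transfer function is diagonal, with

$$G_{jj}=\sum_l\frac{m_{jl}}{1-m_{jl}z}=-\frac{p_j'}{p_j}.$$

Hence $\partial_tG=0$, and Lemma 1 shows that the state is steady. Its kernel has entries $K_{jj}=G_{jj}(0)/\lambda_j=2c_jr_j/(a\lambda_j)$, as claimed.

Conversely, take an aligned steady state and expand $G=\sum_lG_lz^l$. The matrices $G_0$ and $C$ are diagonal. Since $\partial_tG=0$, equation (6) gives

$$(l+a)G_l=CG_{l-1}+G_{l-1}C+\sum_{i=0}^{l-1}G_iG_{l-1-i},\qquad l\ge1.$$

By induction, $G$ is diagonal. In the expansion $G=\sum_mV^TE_mV/(1-mz)$, each numerator is then diagonal. By (9), $V^TE_mV/m$ is a projector with the same rank as $E_m$, so its diagonal entries are $0$ or $1$.

It follows that $G_{jj}=-p_j'/p_j$ for polynomials $p_j$ whose degrees sum to $k$. By (12), these are the polynomials (7). Lemma 1 now places the state on $\mathcal O_{\mathbf r}$.

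*Part 2.* Let $v_j$ be the $j$-th column of $V_{\mathbf r}$. A perturbation of the state changes $G$ by

$$\delta G_{ij}=\delta v_i^TRv_j+v_i^TR\,\delta v_j+z\,(Rv_i)^T\delta M\,(Rv_j).$$

The vector $p_jRv_j$ is a polynomial in $z$, and $\delta G=O(1/z)$ at infinity. Hence

$$\delta G_{ij}=\frac{q_{ij}}{p_ip_j},\qquad \deg q_{ij}<r_i+r_j.\tag{13}$$

Symmetric matrices of the form (13) make up a space of dimension $\sum_{i\le j}(r_i+r_j)=k(n+1)$. This is the dimension of the orbit manifold. By Lemma 1, $\delta G$ therefore identifies the tangent space of that manifold with the whole space (13). Under this identification, the reduced Jacobian is the linearization of (6).

Fix $i\le j$, and write $h=\delta G_{ij}$, $P=p_ip_j$, $D=r_i+r_j$ and $c=c_i+c_j$. If $D=0$, then $h=0$ and $\chi_{ij}=1$, so assume $D\ge1$. The matrices $G$, $C$ and $N$ are diagonal, and $\delta C_{ij}=-h(0)$. Linearizing (6) therefore gives

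$$\dot h=-z\frac{P'}Ph-zh'-ah+c\,(\delta N_{ij}+zh)-h(0)\Big(D-z\frac{P'}P\Big).$$

Write $h=h(0)+zu/P$. The map $h\mapsto u$ is injective, since $h$ vanishes at infinity, so it is a bijection onto the polynomials of degree less than $D$. Subtract from the last equation its value at $z=0$ and multiply by $P/z$. The result is

$$\dot u=-zu'-(a+1)u+czu+c\,h(0)P.$$

Here $h(0)$ is the unique constant that makes the right side have degree less than $D$. In particular, the entries $(i,j)$ evolve independently.

Put $\sigma=s+a+1$ and $\mathcal Du=zu'+(\sigma-cz)u$. Then $s$ is an eigenvalue for this entry if and only if $\mathcal Du$ is a constant multiple of $P$ for some nonzero $u$ of degree less than $D$.

The operator $\mathcal D$ raises degrees by exactly one. It is thus injective, and its image is a hyperplane in the polynomials of degree at most $D$. Define a linear functional by $\ell(z^l)=(\sigma)_lc^{-l}$. Since $\mathcal Dz^l=(l+\sigma)z^l-cz^{l+1}$, we have

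$$\ell(\mathcal Du)=0\quad\text{for every polynomial }u.\tag{14}$$

The hyperplane is therefore $\ker\ell$. So $s$ is an eigenvalue if and only if $\ell(P)=\chi_{ij}(s)=0$. ∎

### A.3 Proof of Proposition 2

Set $\rho=c_j/c_i$ and $\zeta=2c_iz$. In this variable, (14) says that every polynomial $U$ satisfies

$$\ell\Big(\zeta U'+\big(\sigma-\tfrac{1+\rho}2\zeta\big)U\Big)=0.\tag{15}$$

We also write $b_l=l(l+a-1)$, so that $b_0=0$ and $b_l>0$ for $l\ge1$.

**(a)** Here $\rho=1$ and $\chi_{jj}=\ell(\phi_r^2)$ with $r=r_j$. Let $\mathcal TU=\zeta U'+(a-\zeta)U$. By (15), $\ell(\mathcal TU)=-(s+1)\ell(U)$, and hence

$$\ell\big((\mathcal T^2-\mathcal T)U\big)=(s+1)(s+2)\,\ell(U).$$

We claim that

$$(\mathcal T^2-\mathcal T)\phi_l^2=(l+a)^2\phi_{l+1}^2+l^2\phi_{l-1}^2-(b_l+b_{l+1})\phi_l^2 .$$

Indeed, expanding the left side with (10) and the right side with (11) gives in both cases

$$2\zeta^2(\phi_l')^2+2\zeta(a-\zeta)\phi_l\phi_l'+\big((a-\zeta)^2-a-2l\zeta\big)\phi_l^2.$$

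Apply $\ell$ to the claim and put $H_l=\frac{(a)_l}{l!}\ell(\phi_l^2)$. This gives

$$(s+1)(s+2)H_l=b_{l+1}(H_{l+1}-H_l)-b_l(H_l-H_{l-1}),\qquad H_0=1.$$

Suppose that $H_r=0$ at some complex $s$. Multiply by $\overline{H_l}$ and sum by parts over $l<r$ to obtain

$$(s+1)(s+2)\sum_{l=0}^{r-1}|H_l|^2=-\sum_{l=1}^rb_l\,|H_l-H_{l-1}|^2<0 .$$

So $(s+\frac32)^2$ is real and less than $\frac14$, which implies $\operatorname{Re}s<-1$.

**(b)** Here

$$\rho=\frac{\lambda_j}{\lambda_i}\cdot\frac{\theta+r-1}{\theta-1},$$

and $\chi_{ij}=f_r$, where $f_l=\ell(\phi_l)$. By (11), $\zeta\phi_l=(2l+a)\phi_l-(l+a)\phi_{l+1}-l\phi_{l-1}$. Taking $U=\phi_l$ in (15) then gives

$$sf_l=\beta_lf_l-\tfrac{1+\rho}2(l+a)f_{l+1}+\tfrac{1-\rho}2\,l\,f_{l-1},\qquad \beta_l=\rho(l+\theta-1)-\theta .$$

Since $f_0=1$, the zeros of $f_r$ are the eigenvalues of the $r\times r$ tridiagonal matrix of this recurrence. Its diagonal entries are $\beta_0<\dots<\beta_{r-1}$, and the products of opposite off-diagonal entries are $(\rho^2-1)b_l/4$.

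If $r=1$, the only zero is $\beta_0=\theta(\lambda_j/\lambda_i-1)$, which proves both claims.

Let $r\ge2$. The first hypothesis says that $\beta_{r-1}<0$, which forces $\rho<1$. A diagonal similarity then makes the off-diagonal part antisymmetric, so every eigenvalue has real part at most $\beta_{r-1}<0$.

The second hypothesis says that $\rho>1$. A diagonal similarity then makes the matrix symmetric, so its largest eigenvalue is at least $\beta_{r-1}>0$.

**(c)** Here $p_ip_j=(1-\lambda_iz)(1-\lambda_jz)$ and $c_i+c_j=(\theta-1)(\lambda_i+\lambda_j)$. By (8), $\chi_{ij}$ is a positive multiple of

$$s^2+\big(3-(\theta-1)d_{ij}\big)s+\theta\big(2-(\theta-1)d_{ij}\big).$$

Both claims follow.

**(d)** Here $\rho=\frac{\theta+1}{\theta}\cdot\frac{\lambda_j}{\lambda_i}$. By (8), $\chi_{ij}$ is a nonzero multiple of

$$(\sigma)_3-(1+\rho)\Big(a+1+\frac a{2\rho}\Big)(\sigma)_2+\frac{a(a+1)(2+\rho)(1+\rho)^2}{4\rho}\,\sigma-\frac{a^2(a+1)(1+\rho)^3}{8\rho}.$$

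Set

$$g=1-\frac{(\theta-1)(1-\rho)^2}{4\rho},\qquad \gamma=2(a+1)g,\qquad \kappa=1+\theta(1-\rho).$$

Note that $\kappa=(\theta+1)(1-\lambda_j/\lambda_i)>0$. Substituting $\sigma=s+a+1$ turns the cubic into $s^3+\alpha_2s^2+\alpha_1s+\alpha_0$, with

$$\alpha_2=4g-1+\kappa,\qquad \alpha_1=\alpha_2-1+\gamma(2-\rho),\qquad \alpha_0=\gamma\kappa .$$

Consequently,

$$\alpha_1\alpha_2-\alpha_0=\alpha_2(\alpha_2-1)+\gamma\big((2-\rho)\alpha_2-\kappa\big).$$

The Routh–Hurwitz criterion requires $\alpha_2>0$, $\alpha_0>0$ and $\alpha_1\alpha_2>\alpha_0$. The middle condition needs only $g>0$, so it suffices to show that $g>0$, $\alpha_2>1$ and $(2-\rho)\alpha_2>\kappa$. There are two cases.

- **$\rho\le1$.** The function $(1-\rho)^2/\rho$ decreases on $(0,1]$, and $\rho>\lambda_j/\lambda_i$. Hence $(1-\rho)^2/\rho\le d_{ij}$, which gives $g\ge\frac12$. So $\alpha_2\ge1+\kappa$, and all three inequalities hold.
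- **$\rho>1$.** From $\kappa>0$ we get $\rho-1<1/\theta$. Hence $g>1-\frac{\theta-1}{4\theta^2}\ge\frac{15}{16}$, and so $\alpha_2>1$. Moreover $2-\rho\ge1+\theta(1-\rho)=\kappa>0$, so $(2-\rho)\alpha_2>\kappa$. ∎

### A.4 Proof of Theorem 2

*Part 1.* We have $d_{1,k-1}<d_{1k}$, so the hypothesis holds whenever $\theta\le\theta_{\rm loc}$. For $k=2$ it holds because $d_{11}=0$. It implies $(\theta-1)d_{ij}<2$ for all $i<j\le k-1$.

By Theorem 1, it suffices to check that each nonconstant $\chi_{ij}$ is Hurwitz. Proposition 2 covers all cases.

- If $i=j$, use (a).
- If $i=1$ and $2\le j\le k-1$, use (d).
- If $2\le i<j\le k-1$, use (c).
- If $2\le i\le k-1$ and $j\ge k$, use (b) with $r=1$ and $\lambda_j<\lambda_i$.
- If $i=1$ and $j\ge k$, use (b) with $r=2$. Its hypothesis holds because $\theta>\theta_{\rm c}$ is equivalent to $\lambda_k/\lambda_1<(\theta-1)/(\theta+1)$.

The orbit is therefore stable. On it, $K=K_{\mathbf r}$ and $We_k=0$, which gives the stated limits.

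*Part 2.* For $\theta_{\rm c}<\theta\le\theta_{\rm loc}$, Part 1 gives a nonempty open set of solutions that do not approach $\mathcal E$.

For $\theta>\theta_{\rm loc}$, Proposition 2(c) with $(i,j)=(1,k)$ shows that the reduced Jacobian at $\mathcal E$ has a positive eigenvalue. We apply the center-stable manifold theorem [15, Theorem III.7] to the time-one map on the orbit manifold. It states that the points whose forward iterates stay sufficiently near such a fixed point lie in a $C^1$ submanifold of positive codimension.

The preimage $\mathcal S$ of this submanifold in the state space has measure zero. Any solution approaching $\mathcal E$ lies in $\mathcal S$ at some integer time. The flow maps are diffeomorphisms onto their images, so the initial states of such solutions lie in a countable union of null sets. ∎

### A.5 Proof of Corollary 1

The only nonconstant polynomials in (8) are $\chi_{11}$ and $\chi_{1j}$ for $j\ge2$. Stability follows from Proposition 2(a) and (b) with $r=k$. The simpler sufficient condition follows from

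$$\frac{\theta(\theta-1)}{(\theta+k-1)(\theta+k-2)}=\Big(1-\frac{k-1}{\theta+k-1}\Big)\Big(1-\frac{k-1}{\theta+k-2}\Big)>1-\frac{2(k-1)}\theta .$$

The condition for instability is equivalent to $\lambda_2/\lambda_1>(\theta-1)/(\theta+k-1)$, so Proposition 2(b) applies again. ∎

### A.6 Proof of Theorem 3

The hypothesis $\theta<\theta_{\rm c}$ is equivalent to

$$\frac{\lambda_k}{\lambda_1}>\frac{\theta-1}{\theta+1}.\tag{16}$$

*Aligned states.* By Theorem 1, an aligned spurious state has an allocation with $r_j=0$ for some $j\le k$. If some $r_i\ge2$, then (16) gives $\lambda_j/\lambda_i>(\theta-1)/(\theta+r_i-1)$. Otherwise, $r_i=1$ for some $i>k$, and then $\lambda_j>\lambda_i$. In both cases $\chi_{ij}$ has a positive zero by Proposition 2(b).

*Unaligned states with $k=2$.* Rotate the neurons so that

$$M=\operatorname{diag}(\mu+h,\ \mu-h),\qquad \Omega=\begin{pmatrix}0&\omega\\-\omega&0\end{pmatrix}.$$

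The first equation of (4) reads $BW=WA$, where $B=M(I+\Omega/\theta)$. Each nonzero column $We_i$ is thus an eigenvector of $B$ with eigenvalue $\lambda_i$. Since $K$ is not diagonal, exactly two columns are nonzero. Call their indices $i<l$.

If $\omega=0$, these columns are orthogonal eigenvectors of $M$, and $K$ is diagonal. Hence $\omega\ne0$.

Let $Y=FAF^T$. The second equation of (4) gives

$$Y=\begin{pmatrix}\mu+h&-2h\omega\\-2h\omega&\mu-h\end{pmatrix}.$$

The first equation gives $(\theta I+\Omega)WW^T=\theta YM$, so $YM(\theta I-\Omega)$ is symmetric. Equating its off-diagonal entries and dividing by $\omega$ yields

$$\mu^2=(2\theta-1)h^2 .$$

Then $\det M=2(\theta-1)h^2$, and $\det Y\ge0$ becomes $\omega^2\le(\theta-1)/2$. The eigenvalues of $B$ are $\lambda_i=\mu+\Delta$ and $\lambda_l=\mu-\Delta$, where

$$\Delta^2=h^2-\frac{\omega^2\det M}{\theta^2}\ge h^2\Big(1-\frac{(\theta-1)^2}{\theta^2}\Big)=\frac{\mu^2}{\theta^2}.$$

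Therefore $\lambda_l/\lambda_i\le(\theta-1)/(\theta+1)$. By (16), $(i,l)\ne(1,2)$. So there is an index $j\le2$ with $We_j=0$ and $\lambda_j>\lambda_l$.

Pass to the frame rotating with $e^{t\Omega}$, in which the state is an equilibrium. Perturbations of the $j$-th column of $W$ alone form an invariant subspace of the Jacobian, because their effect on $\dot M$ is quadratic. Vectors tangent to the orbit have zero $j$-th column, so this subspace survives in the reduced Jacobian. The Jacobian acts on it by

$$J=\theta(\lambda_jM^{-1}-I)-\Omega=\theta M^{-1}(\lambda_jI-B).$$

If $\lambda_l<\lambda_j<\lambda_i$, then $\det J<0$. If $\lambda_j>\lambda_i$, then

$$\operatorname{tr}J=\theta(\lambda_j\operatorname{tr}M^{-1}-2)>0,$$

since $\operatorname{tr}M^{-1}\ge2/\mu$ and $\lambda_j>\mu$. In either case $J$ has an eigenvalue with positive real part. ∎

### A.7 Proof of Corollary 2

Write (1) as $X_{t+1}=X_t+\eta_t(f(X_t)+\xi_{t+1})$, where $X=(W,M)$ and $f$ is the vector field of (2). The noise $\xi_{t+1}$ has conditional mean zero. Its conditional second moment is bounded when $X_t$ ranges over a compact set of states. We may assume that $\Sigma=\sum_t\eta_t^2$ is finite.

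Let $\varphi_t$ be the flow of (2), and let $d(X)$ be the distance from $X$ to $\mathcal O_{\mathbf r}$. By exponential stability there are $\varrho,T>0$ such that, for all $t\ge T$,

$$d(\varphi_t(X_0))\le\varrho/2,\qquad d(\varphi_t(X))\le d(X)/2\quad\text{whenever }d(X)\le\varrho.$$

Let $\mathcal U$ be a compact neighborhood, within the state space, of the trajectories over $[0,T+1]$ that start at $X_0$ or in $\{d\le\varrho\}$. Let $S_t=\sum_{l<t}\eta_l\xi_{l+1}$, stopped when the iterates first leave $\mathcal U$.

This martingale has second moment at most $L_1\Sigma$, so it converges almost surely. By Doob's inequality, $\sup_t\|S_t\|\le\varepsilon$ with probability at least $1-L_1\Sigma/\varepsilon^2$.

Split the iterations into consecutive blocks, each with total step size in $[T,T+1]$. Suppose that block $l$ starts at $X_0$ or in $\{d\le\varrho\}$. The field $f$ is bounded and Lipschitz on $\mathcal U$. By the discrete Grönwall inequality, up to and including the first exit from $\mathcal U$, the iterates in this block differ from the solution of (2) with the same starting point by at most

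$$\varepsilon_l=L_2\Big(\max_{t,t'\in\text{block }l}\|S_t-S_{t'}\|+\sum_{t\in\text{block }l}\eta_t^2\Big).$$

Choose $\varepsilon$ so that $3L_2\varepsilon$ is smaller than both $\varrho/2$ and the distance from the trajectories above to the complement of $\mathcal U$. Suppose that $\Sigma\le\varepsilon$ and $\sup_t\|S_t\|\le\varepsilon$.

By induction, the iterates never leave $\mathcal U$, and the distance $D_l$ at the end of block $l$ satisfies $D_l\le\varrho$ and $D_{l+1}\le D_l/2+\varepsilon_{l+1}$. Since $\varepsilon_l\to0$ almost surely, we get $D_l\to0$. The same comparison within blocks gives $d(X_t)\to0$, and hence $K_t\to K_{\mathbf r}$.

Taking $L=\max(L_1/\varepsilon^2,\,1/\varepsilon)$ proves the bound, which is vacuous when $\Sigma>\varepsilon$. ∎
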